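\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\Ub}{\bar U}
\newcommand{\Xp}{X_{\mathrm p}}
\newcommand{\Tm}{T_{\min}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title[Bounded finite-time stabilization of an overhead crane]{Finite-time stabilization of an overhead crane with a flexible cable under an amplitude constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the PDE-ODE model of an overhead crane whose flexible cable has an affine, or more generally a smooth and positive, tension. Wijnand, d'Andr\'ea-Novel and Rosier stabilized it in finite time with an unbounded feedback. We obtain global finite-time stability with a continuous static feedback that respects any prescribed bound on the acceleration of the platform, or on the force applied to it. Like theirs, it uses the full state and one boundary trace. The state space is $W^{2,\infty}\times W^{1,\infty}$, outside of which no bounded input can stop the crane. If $\Tm$ is the minimal time in which open-loop inputs with the same bound can stop a given state, the feedback stops that state by the time $3\Tm+C\log(2+\Tm)$. For data in $C^{2,\alpha}\times C^{1,\alpha}$, the settling time exceeds $\Tm$ by a term at most logarithmic in the ratio of the norm of the data to the bound.
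\end{abstract}
\maketitle

\noindent\textbf{2020 Mathematics Subject Classification:} 93C20, 93D15, 93D40.

\smallskip
\noindent\textbf{Keywords:} finite-time stability; PDE-ODE system; bounded control; minimal time; transformation operator; wave equation.

\section{Introduction}

\subsection{Finite-time stabilization with a limited actuator}
A feedback that stops a wave equation in finite time usually works by cancelling the wave that reaches the actuator. The effort is proportional to the size of that wave, so the cancellation is lost when the actuator saturates. For an overhead crane with a weak motor, two questions arise. Can a feedback still bring the platform and the cable exactly to rest? How much slower must it be than the best open-loop manoeuvre?

\subsection{The model}
A cable of unit length and linear density $\rho$ hangs from a platform of mass $M$ and carries a load of mass $m$. The arclength $s$ runs from the load to the platform. We write $y(s,t)$ for the horizontal position of the cable and $\Xp(t)$ for that of the platform. As in \cite{ABCR,WAR}, the angles are small and the inertia of the load is left out:
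\begin{align}
&y_{tt}-(d(s)y_s)_s=0, \qquad 0<s<1,\ t>0,\label{m1}\\
&y_s(0,t)=0,\qquad y(1,t)=\Xp(t),\label{m2}\\
&\ddot X_{\mathrm p}(t)+\kappa\, d(1)\,y_s(1,t)=U(t).\label{m3}
\end{align}
The physical tension is $d(s)=gs+gm/\rho$. We allow any positive $d\in C^\infty([0,1])$ and any $\kappa\ge0$.

For $\kappa=0$ the input is the acceleration of the platform, and we recover the system of \cite{WAR}. For $\kappa=\rho/M$ and $U=V/M$, \eqref{m3} is Newton's law for a platform subject to a motor force $V$ and to the pull $-(m+\rho)g\,y_s(1,t)$ of the cable. (In \cite{WAR} this pull has the opposite sign, which is immaterial there because a preliminary feedback cancels it.) In both cases we impose
\begin{equation}\label{bound}
|U(t)|\le \Ub,
\end{equation}
where $\Ub>0$ is arbitrary.

\subsection{Earlier results for the crane}
Asymptotic stabilization goes back to \cite{ABCR} and exponential stabilization to \cite{AC}. Finite-time stabilization was obtained in \cite{DMR} for a constant tension. Wijnand, d'Andr\'ea-Novel and Rosier \cite{WAR} then treated the affine tension, by combining the backstepping transformation of \cite{CVKB} with a finite-time stable second-order ODE. Their main theorem gives global finite-time stability in $H^2\times H^1$. Their feedback is unbounded, the resulting input is in general only square integrable, and the settling time is not compared with the optimal one. More recently, Krstic \cite{Krs} assigned an arbitrary exponential rate to the chain without load, by a linear feedback.

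\subsection{Bounded feedback laws for vibrating systems}
Asymptotic stability and decay rates under saturated damping are studied, among others, in \cite{Sle,PTG,CMM,Marx}. The work closest to our second question is due to Fedorov and Ovseevich. They designed asymptotically time-optimal bounded feedbacks for finitely many oscillators \cite{OF1} and for a homogeneous closed string \cite{OF2,FO}; see also \cite{LO}. For the string, they identified the states that can be damped completely. They also showed that a dry friction law reaches a bounded neighbourhood of the target in a time asymptotically equivalent to the minimal one. That law is discontinuous, and the coefficients are constant. We do not know of an earlier bounded feedback that stops \eqref{m1}--\eqref{m3} in finite time from arbitrarily large data.

\subsection{Finite-time stability and minimal time}
Put $Y(t)=(y(\cdot,t),y_t(\cdot,t))$ and
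\[
\cH=\{(y^0,y^1)\in H^2(0,1)\times H^1(0,1):\ y^0_s(0)=0\},\qquad
\cX=\cH\cap(W^{2,\infty}\times W^{1,\infty}).
\]
Since $(\Xp,\dot X_{\mathrm p})$ is the trace of $Y$ at $s=1$, the space $\cH$ is that of \cite{WAR} in the original coordinates. For $U\in L^2_{\rm loc}$, a solution is a function with $Y\in C([0,\infty);\cH)$ that satisfies \eqref{m1}--\eqref{m3} in the sense of distributions. Our feedback has the form
\begin{equation}\label{fb}
U(t)=\mathcal F(W(t),Y(t))\ \text{ for a.e. }t,\qquad W(t)=\big((dy_s)_s-\sqrt d\,y_{st}\big)(1,t).
\end{equation}
The trace $W$ is the acceleration wave arriving at the platform. It is defined for almost every $t$ (see \eqref{trace}), and it also enters the law of \cite{WAR}.

As in \cite{WAR}, \emph{well-posed} means that each initial state gives exactly one global solution. The \emph{settling time} $T(Y^0)$ is the first time from which this solution vanishes. The closed loop is \emph{globally finite-time stable} in $\cX$ if $T$ is bounded on bounded subsets of $\cX$ and the origin is Lyapunov stable in $\cX$. Finally, $\Tm(Y^0)$ is the infimum of the times at which some input satisfying \eqref{bound} brings $Y^0$ to $0$. Every feedback that respects \eqref{bound} has $T\ge\Tm$.

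\subsection{Aim and organization of the paper}
Our main result is Theorem \ref{main}. It provides a continuous $\mathcal F$, bounded by $\Ub$, for which the closed loop is well-posed and globally finite-time stable in $\cX$, with
\begin{align*}
T&\le 3\Tm+C\log(2+\Tm)&&\text{for all }Y^0\in\cX,\\
T&\le \Tm+C_\alpha\log\big(2+\|Y^0\|_{C^{2,\alpha}\times C^{1,\alpha}}/\Ub\big)&&\text{for }Y^0\in\cX\cap(C^{2,\alpha}\times C^{1,\alpha}).
\end{align*}
The passage from $\cH$ to $\cX$ is forced by the constraint, because $\Tm=\infty$ on $\cH\setminus\cX$.

Section \ref{s2} reduces the crane to a scalar delay equation for the position of the load. This is the flatness point of view of \cite{PR}; see also \cite{Rus}. Section \ref{s3} constructs a global feedback from the admissible input that minimizes $\int_0^\infty e^{\gamma t}U^2\dd t$. Exponential weights are classical in unconstrained rapid stabilization \cite{Kom,Urq}, and constrained optimal control is a known source of stabilizing laws in finite dimension \cite{Goe}. The main work here is a pointwise estimate of the Lagrange multiplier in terms of $\Tm$. Section \ref{s4} joins this feedback continuously to a local finite-time law of Korobov's type \cite{Kor,PEP} and proves the theorem. Section \ref{s5} lists open questions.

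Throughout, $C$ denotes positive constants that depend only on $d$ and $\kappa$, and $\sat$ is the projection of $\R$ onto $[-1,1]$.

\section{Derivation of a scalar delay equation}\label{s2}

\subsection{Transformation into a uniform string}
Let
\[
\ell(s)=\int_0^s d(\sigma)^{-1/2}\dd\sigma,\qquad L=\ell(1),\qquad \tau=2L,\qquad \mu(s)=(d(0)/d(s))^{1/4}.
\]
The substitution $y(s)=\mu(s)\tilde y(\ell(s))$ turns the problem $(dy')'=-\lambda^2y$, $y(0)=1$, $y'(0)=0$ into
\[
-\tilde y''+q_1\tilde y=\lambda^2\tilde y,\qquad \tilde y(0)=1,\qquad \tilde y'(0)=q_0,
\]
where $q_1\in C^\infty([0,L])$ and $q_0\in\R$ do not depend on $\lambda$. We use the classical theorem on transformation operators \cite[\S1.2]{Mar}: there is a kernel $G$, smooth on $\{0\le\sigma\le r\le L\}$, such that $\tilde y(r)=\cos\lambda r+\int_0^rG(r,\sigma)\cos\lambda\sigma\dd\sigma$ for all $\lambda$. Define
\[
(\cT v)(s)=\mu(s)\Big(v(\ell(s))+\int_0^{\ell(s)}G(\ell(s),\sigma)v(\sigma)\dd\sigma\Big).
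\]
Up to a smooth factor and a smooth change of variable, $\cT$ is a Volterra operator of the second kind with a smooth kernel. It is therefore an isomorphism in each of the classes $H^j$, $W^{j,\infty}$ and $C^{j,\alpha}$.

The case $\lambda=0$ gives $\cT1=1$, and hence $(\cT v)'(0)=\ell'(0)v'(0)$. The identity $(d(\cT v)')'=\cT v''$ holds for cosines, and by density for all $v\in H^2(0,L)$ with $v'(0)=0$. Thus $y=\cT v$ solves \eqref{m1} with $y_s(0,t)=0$ if and only if $v_{tt}=v_{rr}$ on $(0,L)$ and $v_r(0,t)=0$.

\subsection{Transformation into a delay equation}
By d'Alembert's formula, these functions $v$ correspond one to one to the functions $\phi\in H^2_{\rm loc}([-\tau,\infty))$, through
\begin{equation}\label{dal}
\begin{gathered}
v(r,t)=\frac{\Ub}{\mu(1)}\big(\phi(t-L+r)+\phi(t-L-r)\big),\\
\phi(t-L\pm r)=\frac{\mu(1)}{2\Ub}\Big(v(r,t)\pm\int_0^rv_t(\sigma,t)\dd\sigma\Big).
\end{gathered}
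\end{equation}
The quantity $\Xp+\kappa\int_0^1y\dd s$ equals $\mu(1)v(L,t)$ plus the integral of $v$ against a smooth function. It can therefore be written $\Ub z(t)$, where
\[
z=\nu*\phi,\qquad \nu=\delta_0+\delta_\tau+k .
\]
Here $k$ is Lipschitz on $[0,\tau]$, vanishes elsewhere, and satisfies $k(\tau-\sigma)=k(\sigma)$. In particular $k'$ is a finite measure. Taking $y\equiv1$ shows that $\nu(\R)\ne0$, so convolution with $\nu$ is bijective on affine functions.

Since $\int_0^1y_{tt}\dd s=d(1)y_s(1,t)$, equation \eqref{m3} reads $\ddot z=u$, with $u=U/\Ub$. In terms of $h=\ddot\phi$,
\begin{equation}\label{del}
(\nu*h)(t)=h(t)+h(t-\tau)+\int_0^\tau k(\sigma)h(t-\sigma)\dd\sigma=u(t).
\end{equation}
The constraint \eqref{bound} becomes $|u|\le1$.

For $q\in\{1,2,\infty\}$, let $E_q=L^q(0,\tau)\times\R^2$ with its natural norm $\|\cdot\|_q$. We set
\[
x(t)=\big(h(t-\tau+\cdot)|_{(0,\tau)},\,-\dot z(t),\,z(t)\big),\qquad \omega(t)=h(t-\tau).
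\]
The first component of a state $x$ is denoted by $\eta$. As $\nu(\R)\ne0$, knowing $x(t)$ is equivalent to knowing $\phi$ on $[t-\tau,t]$. By \eqref{dal}:
\begin{itemize}
\item[(I)] The map $Y(t)/\Ub\mapsto x(t)$ is an isomorphism of $\cH$ onto $E_2$ and of $\cX$ onto $E_\infty$, independent of $\Ub$ and $t$. The $\alpha$-H\"older seminorms of $\eta$ on $(0,L)$ and on $(L,\tau)$ are at most $C_\alpha\|Y\|_{C^{2,\alpha}\times C^{1,\alpha}}/\Ub$.
\end{itemize}
Differentiating $y=\cT v$, we find that $(dy_s)_s-\sqrt d\,y_{st}$ is the sum of $2\Ub\frac{\mu(s)}{\mu(1)}h(t-L-\ell(s))$ and a continuous function of $(s,t)$. This defines the trace in \eqref{fb} and gives
\begin{equation}\label{trace}
W(t)=2\Ub\big(\omega(t)+\Lambda x(t)\big),
\end{equation}
where $\Lambda$ is a bounded linear form on $E_2$.

On each interval of length $\tau$, \eqref{del} is a Volterra equation. So it has a unique solution $x\in C([0,\infty);E_2)$ for $x(0)\in E_2$ and $u\in L^2_{\rm loc}$. If $x(0)\in E_\infty$, then $x$ is locally bounded in $E_\infty$, uniformly over $|u|\le1$. Two solutions with the same initial state satisfy
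\[
\|x(t)-\tilde x(t)\|_2\le Ct^{1/2}\|u-\tilde u\|_{L^\infty(0,t)},\qquad t\le\tau .
\]
The contraction principle in the unit ball of $L^\infty(0,t_0)$ then gives:
\begin{itemize}
\item[(P)] Let $\Phi(t,x)\in[-1,1]$ be measurable in $t$. Assume that, uniformly for small $t$, it is Lipschitz for $\|\cdot\|_2$ on the set of states reachable at time $t$ from $x(0)$ with $|u|\le1$. Then $u(t)=\Phi(t,x(t))$ has exactly one solution on every sufficiently short interval $(0,t_0)$.
\end{itemize}
For $t<\tau$, $\omega(t)=\eta(t)$ is fixed by the initial state, so it may enter $\Phi$.

\subsection{Free motions}
\begin{lemma}\label{free}
If $\nu*h=0$ on $(0,\infty)$, then for all $t\ge0$
\[
\|h\|_{L^2(t-\tau,t)}\le C\|h\|_{L^2(-\tau,0)},\qquad
\|h\|_{L^\infty(t-\tau,t)}\le C(1+t)^{1/2}\|h\|_{L^\infty(-\tau,0)}.
\]
Consequently $\|x(t)\|_q\le C(1+t)\|x(0)\|_q$ for $q\in\{2,\infty\}$ when $u=0$.
\end{lemma}
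\begin{proof}
Take $\Ub=1$ and put
\[
\mathcal E(t)=\int_0^1(y_{tt}^2+d\,y_{st}^2)\dd s+\kappa\Big(\int_0^1y_{tt}\dd s\Big)^2 .
\]
Because $\cT1=1$, $\cT$ induces an isomorphism on $H^1$ modulo constants. Hence $\mathcal E(t)$ is comparable to $\|v_{tt}\|^2_{L^2}+\|v_{rt}\|_{L^2}^2$, that is, to $\|h\|^2_{L^2(t-\tau,t)}$. The histories $h\in H^1(-\tau,0)$ with $(\nu*h)(0)=0$ are dense in $L^2$, and they give solutions $h\in H^1_{\rm loc}$. For these, an integration by parts yields
\[
\dot{\mathcal E}=2d(1)y_{st}(1,t)\big(\ddot X_{\mathrm p}+\kappa d(1)y_s(1,t)\big)=0 .
\]
The first estimate follows.

For $t\in(-\tau,0)$ and $n\ge1$, equation \eqref{del} gives
\[
D_n(t):=h(t+n\tau)-(-1)^nh(t)=-\sum_{j=1}^n(-1)^{n-j}(k*h)(t+j\tau).
\]
By the first estimate, the middle expression has $L^2$ norm at most $C\|h\|_{L^2(-\tau,0)}$, and the last one has $H^1$ norm at most $Cn\|h\|_{L^2(-\tau,0)}$. The inequality $\|D_n\|_{L^\infty}^2\le C\|D_n\|_{L^2}\|D_n\|_{H^1}$ gives the second estimate. The last assertion holds because $z$ is affine.
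\end{proof}

\section{Kernel estimates and a global bounded feedback}\label{s3}

\subsection{The inverse kernel}
\begin{lemma}\label{ker}
Let $P=\sum_{j\ge0}(-1)^j\delta_{j\tau}$. There is a function $K$, vanishing on $(-\infty,0)$, such that $\Gamma=P+K$ satisfies $\nu*\Gamma=\delta_0$. The total variation of $K$ on $(-\infty,t]$, and hence $|K(t)|$, is at most $C(1+t)^3$.
\end{lemma}
\begin{proof}
Let $k_1$ solve $\nu*k_1=k$ and vanish on $(-\infty,0)$. It is a free motion after time $\tau$, so $\|k_1\|_{L^1(0,t)}\le C(1+t)$ by Lemma \ref{free}. With $K=-P*k_1$ we get $\nu*\Gamma=P*(\nu-k)=\delta_0$. Moreover $k_1=P*(k-k*k_1)$, so $K'=-P*P*(k'-k'*k_1)$. Each of the three factors has mass at most $C(1+t)$ on $[0,t]$.
\end{proof}

We call $u$ \emph{decaying} if $e^{\varepsilon t}u\in L^2(0,\infty)$ for some $\varepsilon>0$. For such $u$, put
\begin{gather*}
Au(t)=\sum_{j\ge0}(-1)^ju(t+j\tau),\qquad Qu(t)=\int_0^\infty K(\sigma)u(t+\sigma)\dd\sigma,\\
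\cL u=\Big((Au+Qu)|_{(0,\tau)},\ \int_0^\infty u\dd t,\ \int_0^\infty tu\dd t\Big).
\end{gather*}
Let $I_j=(j\tau,(j+1)\tau)$. Since $(Qu)'(t)=-\int u(t+\sigma)K'(\mathrm d\sigma)$, Lemma \ref{ker} and Minkowski's inequality give, for $q\in\{2,\infty\}$,
\begin{equation}\label{Lest}
\|Qu\|_{H^1(0,\tau)}+\|\cL u\|_q\le C\sum_{j\ge0}(1+j)^3\|u\|_{L^q(I_j)}.
\end{equation}

\begin{lemma}\label{steer}
Let $u$ be decaying. The solution with input $u$ tends to $0$ exponentially in $E_2$ if and only if $x(0)=\cL u$. In that case
\begin{equation}\label{back}
x(t)=\cL\big(u(t+\cdot)\big),\qquad \omega=Au+Qu\quad\text{a.e. on }(0,\infty).
\end{equation}
In particular, if $u$ is supported in $[0,S]$, then $x(S)=0$ if and only if $x(0)=\cL u$.
\end{lemma}
\begin{proof}
By the symmetry of $\nu$, \eqref{del} reads $u(t)=\int\omega(t+\sigma)\nu(\mathrm d\sigma)$. As $\Gamma$ grows polynomially and $\nu*\Gamma=\delta_0$, this equation has exactly one decaying solution, namely $\omega(t)=\int u(t+\sigma)\Gamma(\mathrm d\sigma)=(Au+Qu)(t)$. Likewise, the only solution of $\ddot z=u$ that tends to $0$ is $z(t)=\int_0^\infty\sigma u(t+\sigma)\dd\sigma$. These two formulas give all the assertions.
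\end{proof}

\begin{lemma}\label{ctrl}
{\rm(a)} Let $q\in\{2,\infty\}$, $x\in E_q$ and $S\ge0$. There is $u$ supported in $[S,S+2\tau]$ with $\cL u=x$ and $\|u\|_{L^q}\le C(1+S)\|x\|_q$.

{\rm(b)} $\Tm(x)$ is finite if and only if $x\in E_\infty$, and then
\[
\Tm(x)\le C(1+\|x\|_\infty)^2,\qquad \|x\|_\infty\le C(1+\Tm(x))^4 .
\]
\end{lemma}
\begin{proof}
(a) Follow the free motion up to time $S$. Continue $\phi$ on $[S,S+\tau]$ by the cubic polynomial that joins $(\phi,\dot\phi)(S)$ to $(0,0)$, and by zero afterwards. Take $u=\nu*\ddot\phi$ and use Lemma \ref{free}.

(b) The necessity and the second bound follow from Lemma \ref{steer} and \eqref{Lest}. Let now $x\in E_\infty$, let $h_0$ be its free motion, and let $T_1\ge1$. Set $h=\vartheta h_0$ with $\vartheta(t)=\min\{1,(1-t/T_1)_+\}$. The input
\[
u(t)=(\nu*h)(t)=\int\big(\vartheta(t-\sigma)-\vartheta(t)\big)h_0(t-\sigma)\,\nu(\mathrm d\sigma)
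\]
is bounded by $CT_1^{-1/2}\|x\|_\infty$. This is at most $1$ for $T_1=C(1+\|x\|_\infty)^2$ with $C$ large.

At time $T_1+\tau$, the function $\phi$ is affine on the current window, $|\dot z|\le CT_1$ and $|z|\le CT_1^2$. Hence $|\dot\phi|\le CT_1$ and $|\phi|\le CT_1^2$ at that time. Join $(\phi,\dot\phi)$ to $(0,0)$ by a cubic polynomial on an interval of length $C_1T_1$, and continue by zero. For $C_1$ large we have $|\ddot\phi|\le1/|\nu|(\R)$, and so $|u|\le1$.
\end{proof}

For $p=(p_0,p_1,p_2)\in E_2$, extend $p_0$ by zero and define the adjoint trajectory
\[
\psi_p(t)=(\Gamma*p_0)(t)+p_1+p_2t,\qquad t>0 .
\]
Fubini's theorem and Lemma \ref{ker} give
\begin{gather}
\langle\cL u,p\rangle=\int_0^\infty u\psi_p\dd t,\label{dual}\\
|\psi_p(t+j\tau)-(-1)^jp_0(t)|\le C(1+j)^3\|p\|_1\qquad(0<t<\tau,\ j\ge0).\label{fib}
\end{gather}
Inserting the inputs of Lemma \ref{ctrl}(a) into \eqref{dual}, we obtain
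\begin{equation}\label{obs}
\|p\|_q\le C(1+S)\|\psi_p\|_{L^q(S,S+2\tau)}\qquad(q\in\{1,2\},\ S\ge0).
\end{equation}
We shall also use the identity
\begin{equation}\label{range}
\{\psi_p:\ p\in E_\infty\}=\{\psi\in L^\infty_{\rm loc}([0,\infty)):\ \nu*\psi\text{ is affine on }(\tau,\infty)\}.
\end{equation}
The inclusion $\subset$ is clear. Conversely, subtract an affine function from $\psi$ so that $\nu*\psi=0$ on $(\tau,\infty)$, and extend the result by zero. It then equals $\Gamma*p_0$, where $p_0=\nu*\psi$ is supported in $[0,\tau]$.

\subsection{Saturated adjoint inputs}
Fix $\gamma>0$, depending only on $d$ and $\kappa$, such that
\begin{equation}\label{gam}
e^{-\gamma\tau}+\gamma^{-1}\|k\|_{L^\infty}\le\tfrac14 .
\end{equation}
For $p\in E_2$ put
\[
u_p(t)=\sat\big(e^{-\gamma t}\psi_p(t)\big).
\]
By \eqref{fib}, $u_p$ is decaying. We want to solve $\cL u_p=x$. The next lemma serves both for this and for the estimate of the settling time.

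\begin{lemma}\label{apr}
Let $x\in E_\infty$, $S=\Tm(x)+1$ and $\varepsilon\ge0$. Let $p\in E_2$ satisfy $\cL u_p+\varepsilon p=x$. Then
\begin{equation}\label{ap1}
\int_S^\infty e^{\gamma(t-S)}u_p^2\dd t\le C,\qquad \|p\|_1\le C(1+S)e^{\gamma S},\qquad \|Qu_p\|_{H^1(0,\tau)}\le C(1+S)^4 .
\end{equation}
Moreover, for almost every $t\in(0,\tau)$,
\begin{equation}\label{ap2}
\gamma^{-1}\log|p_0(t)|\le\max\big\{S,\ \tau|Au_p(t)+\varepsilon p_0(t)|\big\}+C\log(2+S).
\end{equation}
\end{lemma}
\begin{proof}
Choose $u^*$ supported in $[0,S]$ with $|u^*|\le1$ and $\cL u^*=x$. By \eqref{dual},
\[
\int_0^\infty u_p\psi_p\dd t\le\langle x,p\rangle=\int_0^Su^*\psi_p\dd t\le\int_0^S|\psi_p|\dd t .
\]
Since $a\sat a\ge\max\{|a|-\frac14,(\sat a)^2\}$ for real $a$, we have
\begin{equation}\label{ptw}
u_p\psi_p\ge|\psi_p|-\tfrac14e^{\gamma t},\qquad u_p\psi_p\ge e^{\gamma t}u_p^2 .
\end{equation}
The first inequality, used on $(0,S)$, gives
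\[
\int_S^\infty u_p\psi_p\dd t\le\frac{e^{\gamma S}}{4\gamma}.
\]
By \eqref{ptw} again, this implies the first bound in \eqref{ap1}, and also $\|\psi_p\|_{L^1(S,S+2\tau)}\le Ce^{\gamma S}$. The second bound then follows from \eqref{obs}. The third follows from \eqref{Lest}, because
\begin{equation}\label{tail}
\|u_p\|_{L^2(I_j)}\le C\min\{1,e^{-\gamma(j\tau-S)/2}\}.
\end{equation}

We turn to \eqref{ap2}. By \eqref{fib} and \eqref{ap1},
\[
(-1)^ju_p(t+j\tau)=\sat\big(e^{-\gamma(t+j\tau)}(p_0(t)+e_j)\big),\qquad |e_j|\le B(1+j)^3,
\]
with $B=C(1+S)e^{\gamma S}$. Fix $C_1$ so large that $B(1+n)^3\le\frac12e^{\gamma n\tau}$ for every real $n$ with $n\tau\ge S+C_1\log(2+S)$. It suffices to treat the points where $|p_0(t)|=e^{\gamma n\tau}$ for such an $n$. By symmetry we may assume $p_0(t)>0$.

For $j\le n$ we have $p_0(t)+e_j\ge\frac12p_0(t)$, so
\[
(-1)^ju_p(t+j\tau)\ge\sat\big(\tfrac12e^{\gamma(n-j-1)\tau}\big).
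\]
The right side is positive, and it equals $1$ for $j\le n-C$. For $j>n$ we use $1+j\le(1+n)(1+j-n)$ to get
\[
(-1)^ju_p(t+j\tau)\ge-e^{-\gamma j\tau}B(1+j)^3\ge-\tfrac12(1+j-n)^3e^{-\gamma(j-n)\tau}.
\]
Summation over $j$ gives $Au_p(t)+\varepsilon p_0(t)\ge Au_p(t)\ge n-C$, which proves \eqref{ap2}.
\end{proof}

\begin{proposition}\label{mult}
For each $x\in E_\infty$ there is exactly one $p(x)\in E_\infty$ with $\cL u_{p(x)}=x$. On every bounded subset of $E_\infty$, the map $x\mapsto p(x)$ is bounded in $E_\infty$ and Lipschitz for $\|\cdot\|_2$.
\end{proposition}
\begin{proof}
By \eqref{Lest} and \eqref{fib}, the map $\Xi(p)=\cL u_p$ is Lipschitz on $E_2$. It is monotone, since
\[
\langle\Xi(p)-\Xi(p'),p-p'\rangle=\int_0^\infty(u_p-u_{p'})(\psi_p-\psi_{p'})\dd t
\]
has a nonnegative integrand. Suppose that $\|p\|_\infty,\|p'\|_\infty\le B$. By \eqref{fib}, neither input saturates after some time $t_B$, and from then on the integrand equals $e^{-\gamma t}\psi_{p-p'}^2$. Hence \eqref{obs}, with $S=t_B$, gives
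\begin{equation}\label{coer}
\|p-p'\|_2\le C_B\|\Xi(p)-\Xi(p')\|_2 .
\end{equation}
This proves uniqueness.

For $\varepsilon>0$, the map $\Xi+\varepsilon I$ is Lipschitz and strongly monotone on the Hilbert space $E_2$, hence bijective. Let $\Xi(p^\varepsilon)+\varepsilon p^\varepsilon=x$. The first component of this equation is
\[
Au_{p^\varepsilon}+\varepsilon p^\varepsilon_0=\eta-Qu_{p^\varepsilon}.
\]
By Lemmas \ref{apr} and \ref{ctrl}(b), $\|p^\varepsilon\|_\infty\le B$ for some $B$ that depends only on an upper bound for $\|x\|_\infty$. Thus $\Xi(p^\varepsilon)\to x$ as $\varepsilon\to0$. By \eqref{coer}, $p^\varepsilon$ converges in $E_2$ to some $p$ with $\|p\|_\infty\le B$ and $\Xi(p)=x$. The Lipschitz property is \eqref{coer}.
\end{proof}

We call $u_{p(x)}$ the \emph{plan} of $x$. If $u$ is the plan of $x(0)$, then $u(t+\cdot)$ is the plan of $x(t)$, and
\begin{equation}\label{shift}
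\psi_{p(x(t))}=e^{-\gamma t}\psi_{p(x(0))}(t+\cdot).
\end{equation}
Indeed, the right side belongs to the set \eqref{range}, and we may apply \eqref{back} and uniqueness.

\begin{remark}
For $|u|\le1$ one has $e^{\gamma t}(u^2-u_p^2)\ge2\psi_p(u-u_p)$ pointwise. By \eqref{dual}, the plan therefore minimizes $\int_0^\infty e^{\gamma t}u^2\dd t$ among the decaying inputs with $|u|\le1$ and $\cL u=x$.
\end{remark}

\subsection{Comparison with the minimal time}
The first bound in \eqref{ap1} says that the plan is small in the mean shortly after $\Tm$. This is not enough, because a tall and narrow peak in $\eta$ takes a long time to remove with a bounded input. We need smallness in $E_\infty$.

\begin{proposition}\label{time}
Let $x(0)\in E_\infty$ and $S=\Tm(x(0))+1$. The trajectory driven by the plan satisfies
\[
\|x(t)\|_\infty\le e^{-\gamma(t-S^\sharp)/2}\quad\text{for }t\ge S^\sharp,\qquad S^\sharp=3S+C\log(2+S).
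\]
Suppose in addition that $\eta$ has $\alpha$-H\"older seminorm at most $H$ on $(0,L)$ and on $(L,\tau)$, where $0<\alpha\le1$. Then one may take $S^\sharp=S+C_\alpha\log(2+S+H)$.
\end{proposition}
\begin{proof}
Let $u=u_p$ be the plan and let $I\subset(0,\tau)$ be an interval. Let $n$ be the least integer with $n\tau\ge S+\gamma^{-1}\log(\tau/|I|)$. The first $n$ terms of the series $Au$ contribute at most $n$ in absolute value. By \eqref{tail}, the sum of the others has $L^2(0,\tau)$ norm at most $C|I|^{1/2}$. Hence
\begin{equation}\label{mean}
\frac\tau{|I|}\int_I|Au|\dd t\le S+\gamma^{-1}\log\frac\tau{|I|}+C .
\end{equation}

Take $u^*$ as in the proof of Lemma \ref{apr}. Then $\tau|Au^*|\le S+\tau$. Since $\cL u=\cL u^*$,
\[
D:=Au-Au^*=Qu^*-Qu\quad\text{on }(0,\tau).
\]
By \eqref{Lest} and \eqref{ap1}, $\|D\|_{H^1}\le C(1+S)^4$. So $D$ oscillates by at most $C$ on intervals of length $L(1+S)^{-8}$. On such an interval, \eqref{mean} bounds the mean of $\tau|D|$ by $2S+C\log(2+S)$. The same bound then holds pointwise, and
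\[
\tau\|Au\|_{L^\infty(0,\tau)}\le S_1:=3S+C\log(2+S).
\]

In the H\"older case, $Au=\eta-Qu$ itself oscillates by at most $C$ on the intervals of length $L\min\{(1+S)^{-8},(1+H)^{-1/\alpha}\}$ contained in $(0,L)$ or in $(L,\tau)$. By \eqref{mean}, we may then take $S_1=S+C_\alpha\log(2+S+H)$.

In both cases, Lemma \ref{apr} with $\varepsilon=0$ gives $\|p\|_\infty\le e^{\gamma S_2}$, where $S_2=S_1+C\log(2+S)$. By \eqref{fib}, $|u(t)|\le C(1+t)^3e^{-\gamma(t-S_2)}$. By \eqref{back} and \eqref{Lest}, for $t\ge S_2$,
\[
\|x(t)\|_\infty\le C(1+t)^3e^{-\gamma(t-S_2)}\le C(1+S_2)^3e^{-\gamma(t-S_2)/2}.
\]
It remains to set $S^\sharp=S_2+C\log(2+S_2)$.
\end{proof}

\subsection{The plan in feedback form}
For $p\in E_2$ and almost every $t>0$,
\[
\psi_p(t+\tau)+\psi_p(t)=\big(\nu*(p_1+p_2\,\cdot)\big)(t+\tau)-\int_0^\tau k(\sigma)\psi_p(t+\tau-\sigma)\dd\sigma .
\]
The right side is continuous on $[0,\infty)$. By telescoping, $(-1)^j\psi_p(t+j\tau)-\psi_p(t)$ has a continuous representative on $[0,\infty)$. Its value at $t=0$ is linear in $p$ and bounded by $C(1+j)^4\|p\|_2$. We denote this value by $c_j(x)$ when $p=p(x)$. Note that $c_0=0$.

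For $(\omega,x)\in\R\times E_\infty$, consider the scalar equation
\begin{equation}\label{scal}
\sum_{j\ge0}\sat\big(e^{-\gamma j\tau}(\zeta+c_j(x))\big)=\omega-Qu_{p(x)}(0).
\end{equation}
Its left side is continuous in $\zeta$ and tends to $\pm\infty$ with $\zeta$. It is strictly increasing, because the terms with $j$ large do not saturate. So \eqref{scal} has exactly one root $\zeta$, and we define
\[
F_1(\omega,x)=\sat\zeta .
\]

\begin{lemma}\label{F1}
For $\|x\|_\infty,\|x'\|_\infty\le B$,
\begin{equation}\label{lip}
|F_1(\omega,x)-F_1(\omega',x')|\le|\omega-\omega'|+C_B\|x-x'\|_2 .
\end{equation}
For $x(0)\in E_\infty$, the plan is the only solution of $u(t)=F_1(\omega(t),x(t))$, on any interval starting at $0$.
\end{lemma}
\begin{proof}
Let $\zeta\ge\zeta'$ be the two roots. All terms in \eqref{scal} are nondecreasing in $\zeta$, and the first one is $\sat\zeta$. Hence
\begin{align*}
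\sat\zeta-\sat\zeta'&\le\sum_j\Big[\sat\big(e^{-\gamma j\tau}(\zeta+c_j(x))\big)-\sat\big(e^{-\gamma j\tau}(\zeta'+c_j(x))\big)\Big]\\
&\le|\omega-\omega'|+|Q(u_{p(x)}-u_{p(x')})(0)|+\sum_je^{-\gamma j\tau}|c_j(x)-c_j(x')| .
\end{align*}
The last two terms are at most $C\|p(x)-p(x')\|_2$. So \eqref{lip} follows from Proposition \ref{mult}.

Let $u$ be the plan. By \eqref{shift}, for almost every $t$ the identity $\omega(t)=Au(t)+Qu(t)$ of \eqref{back} is equation \eqref{scal} at $(\omega(t),x(t))$, with $\zeta=e^{-\gamma t}\psi_{p(x(0))}(t)$. Thus $u(t)=F_1(\omega(t),x(t))$. Uniqueness follows from \eqref{lip} and (P).
\end{proof}

\section{Finite-time stability of the constrained system}\label{s4}

\subsection{The feedback near the origin}
A state $x$ corresponds to a function $\phi$ on $[-\tau,0]$. We put
\begin{gather*}
w=\ddot\phi+2\gamma\dot\phi+\gamma^2\phi,\qquad \xi=(\phi(0),\dot\phi(0)),\qquad |\xi|=\max\{\gamma^2|\xi_1|,\ \gamma|\xi_2+\gamma\xi_1|\},\\
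N(x)=\max\{\|w\|_{L^\infty(-\tau,0)},\ |\xi|\}.
\end{gather*}
Then $N$ is an equivalent norm on $E_\infty$. Along a trajectory we write $\xi(t)=(\phi(t),\dot\phi(t))$. The functions $b_1=\gamma^2\phi$ and $b_2=\gamma(\dot\phi+\gamma\phi)$ satisfy $\dot b_1=\gamma(b_2-b_1)$ and $\dot b_2=\gamma(w-b_2)$. Therefore, if $|w|\le n$ on $(0,t)$,
\begin{equation}\label{inv}
N(x(t))\le\max\{N(x(0)),n\},\qquad |\xi(t)|\le n+(1+\gamma t)e^{-\gamma t}|\xi(0)| .
\end{equation}
Define the linear law
\[
F_0(\omega,x)=\omega+\int_0^\tau k(\sigma)\ddot\phi(-\sigma)\dd\sigma-2\gamma\xi_2-\gamma^2\xi_1 .
\]
With this notation, equation \eqref{del} becomes
\begin{equation}\label{weq}
w(t)=u(t)-F_0(\omega(t),x(t)).
\end{equation}

\begin{lemma}\label{lin}
If $|\omega|+\|x\|_\infty$ is small enough, then
\begin{equation}\label{diff}
(F_1-F_0)(\omega,x)=-e^{-\gamma\tau}\big(\omega+2\gamma\dot\phi(-\tau)+\gamma^2\phi(-\tau)\big)-\int_0^\tau e^{-\gamma\sigma}k(\sigma)w(-\sigma)\dd\sigma .
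\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde\phi$ be the free motion equal to $e^{\gamma t}\phi$ on $[-\tau,0]$. Extend $\phi$ as $e^{-\gamma t}\tilde\phi$, and put $u=\nu*\ddot\phi$. By Lemma \ref{free}, this trajectory decays exponentially, so $\cL u=x$. By the same lemma, $|u|\le C\|x\|_\infty\le1$.

The function $e^{\gamma t}u$ is the convolution of $\tilde\phi$ with a distribution supported in $[0,\tau]$. Since convolutions commute, $(\nu*(e^{\gamma t}u))''=0$ on $(\tau,\infty)$. By \eqref{range}, $e^{\gamma t}u=\psi_p$ for some $p\in E_\infty$. Hence $u$ is the plan of $x$.

We have $\tilde\phi''=e^{\gamma t}w$, so the equation $\nu*\tilde\phi''=0$ reads
\[
w(t)=-e^{-\gamma\tau}w(t-\tau)-\int_0^\tau e^{-\gamma\sigma}k(\sigma)w(t-\sigma)\dd\sigma .
\]
By \eqref{weq} and Lemma \ref{F1}, this is \eqref{diff} at $(\omega(t),x(t))$, for almost every $t>0$.

To obtain \eqref{diff} at a prescribed pair $(\omega,x)$, replace $\eta$ by the constant $\omega$ on $(0,\varepsilon)$ and apply the above to the modified state. Let $t\to0$, and then $\varepsilon\to0$. Both sides pass to the limit by \eqref{lip}.
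\end{proof}

Fix $\delta>0$ so small that \eqref{diff} holds and $|F_0|+|F_1|+\delta\le\frac12$ whenever $N(x)\le2\delta$ and $|\omega|\le\|x\|_\infty$. The next lemma is an instance of Korobov's method \cite{Kor}. We include a proof because we need the correction $b$ to be small.

\begin{lemma}\label{ode}
There is a continuous, compactly supported function $b:\R^2\to[-\delta/4,\delta/4]$, locally Lipschitz away from $0$ and with $b(0)=0$, such that
\begin{equation}\label{odeq}
\ddot\phi+2\gamma\dot\phi+\gamma^2\phi=b(\phi,\dot\phi)
\end{equation}
has unique global forward solutions. If $|\xi(0)|\le\delta$, the solution satisfies $|\xi(t)|+|\ddot\phi(t)|\le C|\xi(0)|^{1/3}$ and vanishes for $t\ge C|\xi(0)|^{1/3}$.
\end{lemma}
\begin{proof}
For $\theta>0$ let
\[
a_1=\frac{\xi_1}{\theta^3},\qquad a_2=\frac{\xi_2}{\theta^2}+\frac{\xi_1}{\theta^3},\qquad \cV(\theta,\xi)=a_1^2+a_2^2,\qquad f_\theta(\xi)=-\frac{2\xi_2}\theta-\frac{\xi_1}{\theta^2}.
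\]
Since $f_\theta=\theta(a_1-2a_2)$, we have $|f_\theta|\le3\theta\sqrt\cV$. Let $\cV'$ be the derivative of $\cV$ along $\ddot\phi=f_\theta(\xi)$, with $\theta$ frozen. Direct computation gives
\begin{equation}\label{ilf}
\begin{aligned}
\theta\cV'&=-2a_1^2+2a_1a_2-2a_2^2\le-\cV,\\
\theta\partial_\theta\cV&=-6a_1^2-2a_1a_2-4a_2^2\in[-7\cV,-3\cV].
\end{aligned}
\end{equation}
Let $c=\gamma\delta/24$. For $\xi\ne0$, the equation $\cV(\Theta,\xi)=c^2$ defines a smooth function $\Theta(\xi)>0$. Set
\[
b(\xi)=f_{\Theta(\xi)}(\xi)-f_{1/\gamma}(\xi)\quad\text{if }\xi\ne0\text{ and }\Theta(\xi)\le1/\gamma,\qquad b(\xi)=0\quad\text{otherwise.}
\]
The support of $b$ lies in the ellipse $\{\cV(1/\gamma,\xi)\le c^2\}$, and $|b|\le6c/\gamma=\delta/4$. In this ellipse,
\[
\Theta\le C|\xi|^{1/3},\qquad |\xi|+|f_\Theta(\xi)|\le C\Theta .
\]
Thus $b$ has the stated regularity.

Outside the ellipse, $\cV(1/\gamma,\xi(t))$ decays at least like $e^{-\gamma t}$. Inside it, for $\xi\ne0$, \eqref{ilf} gives $\dot\Theta=-\cV'/\partial_\theta\cV\le-\frac17$. So the ellipse is invariant, the origin is reached from it within the time $7\Theta$, and no solution leaves the origin. Uniqueness and the estimates follow.
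\end{proof}

We can now write down the feedback. Let $\chi(x)=\min\{1,(N(x)/\delta-1)_+\}$. Define $\beta(0,\xi)=b(\xi)$ and
\[
\beta(\chi,\xi)=(1-\chi)\min\{1,(|\xi|/\chi-1)_+\}\,b(\xi)\qquad(0<\chi\le1).
\]
The function $\beta$ is continuous on $[0,1]\times\R^2$. It is Lipschitz on $[\chi_0,1]\times\R^2$ for each $\chi_0>0$, because there it vanishes for $|\xi|\le\chi_0$. We set
\begin{equation}\label{law}
F=\sat\big(F_0+\chi\,(F_1-F_0)+\beta(\chi,\xi)\big).
\end{equation}
This map is continuous from $\R\times E_\infty$ to $[-1,1]$, and it equals $F_1$ where $N\ge2\delta$.

\subsection{The closed loop}
We first work in the variable $x$, and then return to the crane.

\begin{theorem}\label{thx}
For every $x(0)\in E_\infty$, equation \eqref{del} with $u(t)=F(\omega(t),x(t))$ has exactly one global solution. It vanishes for $t\ge S^\sharp+C$, with $S^\sharp$ as in Proposition \ref{time}. If $N(x(0))\le\delta$, it satisfies $\|x(t)\|_\infty\le C\|x(0)\|_\infty^{1/3}$ for all $t\ge0$, and it vanishes for $t\ge\tau+C\|x(0)\|_\infty^{1/3}$.
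\end{theorem}
\begin{proof}
Some care is needed because $t\mapsto N(x(t))$ need not be continuous.

\medskip\noindent
{\sc Claim 1.} \emph{Let $N(x(0))\le2\delta$. Suppose that $u=\sat(F_0+\chi(t)(F_1-F_0)+\beta(t))$ on $(0,t_0)$, where $\chi(t)\in[0,1]$ and $|\beta(t)|\le\delta/4$ are arbitrary measurable functions. Then the saturation is inactive and $|w|\le3\delta/4$ almost everywhere on $(0,t_0)$.}

\smallskip
By Lebesgue's differentiation theorem, $|\omega(t)|\le\|x(t)\|_\infty$ and $|w(t-\tau)|\le N(x(t))$ for almost every $t$. Consider such a time at which $N(x(t))\le2\delta$. The saturation is inactive by the choice of $\delta$, and \eqref{diff} and \eqref{gam} give $|F_1-F_0|\le\delta/2$. So $|w(t)|\le3\delta/4$ by \eqref{weq}.

Next we show that $N(x(t))\le2\delta$ for small $t$. For almost every $t<\tau$ we have $|\omega(t)|\le\|x(0)\|_\infty$ and $|w(t-\tau)|\le2\delta$. Moreover, as $t\to0$,
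\[
\omega(t)+2\gamma\dot\phi(-\tau)+\gamma^2\phi(-\tau)=w(t-\tau)+o(1).
\]
At the point $(\omega(t),x(0))$ we therefore have $|F_0|+|F_1|+\delta\le\frac12$ and, by \eqref{diff}, $|F_1-F_0|\le\delta/2+o(1)$. By \eqref{lip} and the continuity of $x$ in $E_2$, both bounds hold at $(\omega(t),x(t))$ up to $o(1)$. Hence $|w|\le\delta$ almost everywhere near $0$, and \eqref{inv} gives $N(x(t))\le2\delta$ for small $t$.

Let $t_1\in(0,t_0]$ be the largest time such that $|w|\le3\delta/4$ almost everywhere on $(0,t_1)$. If $t_1<t_0$, then $N(x(t_1))\le2\delta$ by \eqref{inv}, and the argument can be restarted at $t_1$, a contradiction. This proves Claim 1.

\medskip\noindent
{\sc Claim 2.} \emph{From every $x(0)\in E_\infty$, the closed loop has exactly one solution on every sufficiently short interval.}

\smallskip
For $t<\tau$ put
\[
\tilde N(t)=\max\{\|w\|_{L^\infty(t-\tau,0)},|\xi(t)|\},\qquad\text{so that}\qquad N(x(t))=\max\{\tilde N(t),\|w\|_{L^\infty(0,t)}\}.
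\]
The first entry of $\tilde N(t)$ depends only on the initial state. As $t\to0$, $\tilde N(t)\to N(x(0))$, uniformly over $|u|\le1$. There are three cases.

(a) $N(x(0))>2\delta$. Then $N(x(t))>2\delta$ for small $t$, whatever the input. So $F=F_1$, and Lemma \ref{F1} applies.

(b) $\delta<N(x(0))\le2\delta$. Consider the equation obtained by replacing $N(x(t))$ with $\tilde N(t)$ in \eqref{law}. Claim 1 applies to this equation and to the closed loop. For both, it gives $N(x(t))=\tilde N(t)$ for small $t$, so they have the same local solutions. In the modified equation, $\chi$ is a Lipschitz function of $\xi(t)$ and stays away from $0$ for small $t$. By \eqref{lip}, (P) applies.

(c) $N(x(0))\le\delta$. By Claim 1 and \eqref{inv}, every solution keeps $N\le\delta$. So $\chi=0$, and $\phi$ solves \eqref{odeq}. Conversely, the solution of \eqref{odeq} has $|w|\le\delta/4$, hence $N\le\delta$, and it solves the closed loop. This proves Claim 2.

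\medskip
Since $|u|\le1$, a solution on a bounded interval $[0,t_0)$ extends to $t_0$ with $x(t_0)\in E_\infty$. Claim 2 therefore gives global existence and uniqueness.

Let $t_1=\inf\{t:\ N(x(t))\le2\delta\}$. Before $t_1$, the input is the plan of $x(0)$, by Lemma \ref{F1}. So $t_1\le S^\sharp+C$ by Proposition \ref{time}. Case (a) shows that $N(x(t_1))\le2\delta$. By Claim 1, $|w|\le3\delta/4$ after $t_1$. The second bound in \eqref{inv} then gives $N(x(t_2))\le\delta$ at some time $t_2\le t_1+C$. From $t_2$ on, $\phi$ solves \eqref{odeq}, so it vanishes after $t_2+C$. The state vanishes a time $\tau$ later.

The last assertion follows from case (c) and Lemma \ref{ode}.
\end{proof}

Let $x$ be the image of $Y/\Ub$ under the isomorphism (I). In view of \eqref{trace}, we define
\begin{equation}\label{phys}
\mathcal F(W,Y)=\Ub\,F\Big(\frac W{2\Ub}-\Lambda x,\ x\Big).
\end{equation}

\begin{theorem}\label{main}
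Let $d\in C^\infty([0,1])$ be positive, let $\kappa\ge0$ and $\Ub>0$, and put $\tau=2\int_0^1d^{-1/2}\dd s$. The map $\mathcal F$ of \eqref{phys} is continuous from $\R\times\cX$ to $[-\Ub,\Ub]$. With the feedback \eqref{fb}, system \eqref{m1}--\eqref{m3} is well-posed and globally finite-time stable in $\cX$. For $Y^0\in\cX$ and $R=\|Y^0\|_\cX/\Ub$, the following estimates hold.
\begin{enumerate}
\item[(i)] We have $\Tm(Y^0)\le C(1+R)^2$ and
\[
\Tm(Y^0)\le T(Y^0)\le3\,\Tm(Y^0)+C\log\big(2+\Tm(Y^0)\big).
\]
\item[(ii)] If moreover $Y^0\in C^{2,\alpha}\times C^{1,\alpha}$ with $0<\alpha\le1$, then
\[
T(Y^0)\le\Tm(Y^0)+C_\alpha\log\big(2+\|Y^0\|_{C^{2,\alpha}\times C^{1,\alpha}}/\Ub\big).
\]
In particular, for every such $Y^0\ne0$, $T(Y^0)/\Tm(Y^0)\to1$ as $\Ub\to0$.
\item[(iii)] If $R\le1/C$, then $T(Y^0)\le\tau+CR^{1/3}$ and $\sup_{t\ge0}\|Y(t)\|_\cX\le C\Ub R^{1/3}$.
\end{enumerate}
The constant $C$ depends only on $d$ and $\kappa$, and $C_\alpha$ only on $d$, $\kappa$ and $\alpha$. No bounded input brings a state of $\cH\setminus\cX$ to rest in finite time.
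\end{theorem}
\begin{proof}
By Section \ref{s2}, (I) and \eqref{trace}, the closed loop is equivalent to that of Theorem \ref{thx}. This gives well-posedness and (iii), and hence Lyapunov stability. Assertion (i) follows from Theorem \ref{thx}, Proposition \ref{time} and Lemma \ref{ctrl}(b). It shows that $T$ is bounded on bounded sets.

For (ii), use the H\"older case of Proposition \ref{time}, the bound on $H$ in (I), and $S\le C(1+R)^2$. The limit follows because $R\le C(1+\Tm)^4$ by Lemma \ref{ctrl}(b), so that $\log(1/\Ub)=o(\Tm)$ as $\Ub\to0$. The last assertion is also contained in Lemma \ref{ctrl}(b).
\end{proof}

\begin{remark}
The term $\tau$ in (iii) cannot be lowered. If $x(t)=0$ for some $t\le\tau$, then $\phi$ vanishes on $[t-\tau,t]$, which forces $\xi(0)=0$.
\end{remark}

\begin{remark}
If $d$ is constant and $\kappa=0$, as in \cite{DMR}, then $k=0$ and $Q=0$. In the proof of Proposition \ref{time} we then have $D=0$. So in this case (i) holds on all of $\cX$ with $1$ in place of $3$.
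\end{remark}

\begin{remark}
If \eqref{bound} is dropped, the same coordinates stop every state of $\cH$ by any prescribed time larger than $\tau$. This is a direct application of the implicit Lyapunov functions of \cite{PEP}. Fix $\theta_0>0$. For $\xi\ne0$, define $\Theta(\xi)\in(0,\theta_0]$ by $\cV(\Theta,\xi)=1$ when $\cV(\theta_0,\xi)\le1$, and by $\Theta^8\cV(\Theta,\xi)=\theta_0^8$ otherwise. Put $f(\xi)=f_{\Theta(\xi)}(\xi)$ and $f(0)=0$. The feedback $u=\omega+k*h+f(\xi)$ turns \eqref{del} into $\ddot\phi=f(\xi)$. By \eqref{ilf}, $\dot\Theta\ge\frac15$ outside the ellipse $\{\cV(\theta_0,\cdot)\le1\}$, and $\dot\Theta\le-\frac17$ inside it. The closed loop is thus well-posed and Lyapunov stable in $\cH$, and all its solutions vanish for $t\ge\tau+12\theta_0$.
\end{remark}

\section{Conclusions and open questions}\label{s5}
The global finite-time stabilization of \cite{WAR} can be achieved under any bound on the acceleration or on the motor force, for all the states that a bounded input is able to stop. One continuous static feedback does this within three times the minimal time plus a logarithmic term. For data in $C^{2,\alpha}\times C^{1,\alpha}$, it loses only a logarithmic term.

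We do not know whether the factor $3$ and the logarithms can be removed. Away from the origin the feedback is not in closed form, since its evaluation requires solving the monotone equation $\cL u_p=x$. We have not studied its numerical approximation or its robustness. It would also be of interest to combine it with an observer and to include the inertia of the load.

\begin{thebibliography}{99}
\bibitem{ABCR} B. d'Andr\'ea-Novel, F. Boustany, F. Conrad, B. P. Rao, \emph{Feedback stabilization of a hybrid PDE-ODE system: application to an overhead crane}, Math. Control Signals Systems {\bf7} (1994), 1--22.
\bibitem{AC} B. d'Andr\'ea-Novel, J.-M. Coron, \emph{Exponential stabilization of an overhead crane with flexible cable via a back-stepping approach}, Automatica {\bf36} (2000), 587--593.
\bibitem{DMR} B. d'Andr\'ea-Novel, I. Moyano, L. Rosier, \emph{Finite-time stabilization of an overhead crane with a flexible cable}, Math. Control Signals Systems {\bf31} (2019), Art. 6.
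\bibitem{CMM} Y. Chitour, S. Marx, G. Mazanti, \emph{One-dimensional wave equation with set-valued boundary damping: well-posedness, asymptotic stability, and decay rates}, ESAIM Control Optim. Calc. Var. {\bf27} (2021), Art. 84.
\bibitem{CVKB} J.-M. Coron, R. Vazquez, M. Krstic, G. Bastin, \emph{Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping}, SIAM J. Control Optim. {\bf51} (2013), 2005--2035.
\bibitem{FO} A. Fedorov, A. Ovseevich, \emph{Asymptotic control theory for a closed string}, arXiv:1704.08623.
\bibitem{Goe} R. Goebel, \emph{Stabilizing a linear system with saturation through optimal control}, IEEE Trans. Automat. Control {\bf50} (2005), 650--655.
\bibitem{Kom} V. Komornik, \emph{Rapid boundary stabilization of linear distributed systems}, SIAM J. Control Optim. {\bf35} (1997), 1591--1613.
\bibitem{Kor} V. I. Korobov, \emph{A general approach to the solution of the bounded control synthesis problem in a controllability problem}, Math. USSR-Sb. {\bf37} (1980), 535--557.
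\bibitem{Krs} M. Krstic, \emph{The heavy chain PDE: rapid stabilization by backstepping}, arXiv:2609.14947.
\bibitem{LO} L. Lokutsievskiy, A. Ovseevich, \emph{Asymptotic control theory for a closed string II}, arXiv:2202.09087.
\bibitem{Mar} V. A. Marchenko, Sturm--Liouville Operators and Applications, Birkh\"auser, Basel, 1986.
\bibitem{Marx} S. Marx, \emph{Semi-uniform stability estimates for impedance passive systems with saturated feedback}, arXiv:2607.01861.
\bibitem{OF1} A. Ovseevich, A. Fedorov, \emph{Feedback control for damping a system of linear oscillators}, arXiv:1509.06056.
\bibitem{OF2} A. Ovseevich, A. Fedorov, \emph{Asymptotically optimal control for a simplest distributed system}, arXiv:1612.01485.
\bibitem{PR} N. Petit, P. Rouchon, \emph{Flatness of heavy chain systems}, SIAM J. Control Optim. {\bf40} (2001), 475--495.
\bibitem{PEP} A. Polyakov, D. Efimov, W. Perruquetti, \emph{Finite-time and fixed-time stabilization: implicit Lyapunov function approach}, Automatica {\bf51} (2015), 332--340.
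\bibitem{PTG} C. Prieur, S. Tarbouriech, J. M. Gomes da Silva Jr., \emph{Wave equation with cone-bounded control laws}, IEEE Trans. Automat. Control {\bf61} (2016), 3452--3463.
\bibitem{Rus} D. L. Russell, \emph{Neutral FDE canonical representations of hyperbolic systems}, J. Integral Equations Appl. {\bf3} (1991), 129--166.
\bibitem{Sle} M. Slemrod, \emph{Feedback stabilization of a linear control system in Hilbert space with an a priori bounded control}, Math. Control Signals Systems {\bf2} (1989), 265--285.
\bibitem{Urq} J. M. Urquiza, \emph{Rapid exponential feedback stabilization with unbounded control operators}, SIAM J. Control Optim. {\bf43} (2005), 2233--2244.
\bibitem{WAR} M. Wijnand, B. d'Andr\'ea-Novel, L. Rosier, \emph{Finite-time stabilization of an overhead crane with a flexible cable submitted to an affine tension}, ESAIM Control Optim. Calc. Var. {\bf27} (2021), Art. 94; arXiv:2102.07648.
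\end{thebibliography}

\end{document}
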